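# How much convexity does least squares need? A dichotomy for binary responses under fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_n$ be independent binary responses with $\mathbb P\{Y_i=1\}=\eta(x_i)$. Let $\mathcal F$ be a pointwise closed VC-graph class of at least two $[0,1]$-valued functions, not necessarily containing $\eta$. We determine when least squares over $\mathcal F$ obeys an oracle inequality with leading constant one and a fast remainder. In the worst case over $\eta$ and over fixed designs, with repeated points allowed, the estimation error has exact order $1/n$ or exact order $1/\sqrt n$. No estimator with values in $\mathcal F$ has a better order. The first case occurs if and only if $\mathcal F$ satisfies an explicit midpoint condition that is strictly weaker than convexity. For random designs the dichotomy fails: a single sigmoid unit can have the rate $n^{-4/5}$.

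## 1. Introduction

A prediction of a binary response $Y$ from a covariate $X$ is more useful when it comes with an estimate of $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A standard choice is the least squares estimator $\hat\eta$, which minimizes

$$S_n(f)=\frac1n\sum_{i=1}^n\bigl(Y_i-f(X_i)\bigr)^2$$

over a class $\mathcal F$. Since the class is rarely correct, one studies the estimation error

$$\|\hat\eta-\eta\|_n^2-\inf_{f\in\mathcal F}\|f-\eta\|_n^2, \tag{1.1}$$

where $\|\cdot\|_n$ is the empirical $L_2$ norm. For VC-graph classes, the note [S] obtains a bound of order $(\log n)/n$ after multiplying the infimum by a constant larger than one. It shows that the constant can equal one for convex classes, and remarks that this fails in general. We ask exactly which classes allow it.

Lee, Bartlett and Williamson (1996, 1998) proved fast rates for convex classes under random design. They also stated a converse, in which the range of the response may depend on the class. Mendelson and Williamson (2002) found a gap in its proof. They and Mendelson (2008a) obtained fast rates for nonconvex classes, with constants that blow up near targets having two best approximations. Near such targets least squares is slow (Mendelson 2008b; Lecué and Mendelson 2010).

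Mehta and Williamson (2014) and van Erven et al. (2015) give general sufficient conditions for fast and intermediate rates, with partial converses. Estimators allowed to leave $\mathcal F$ can be fast without convexity (Audibert 2007). Our lower bounds concern estimators with values in $\mathcal F$.

For binary responses, the answer is the following property. Call $\mathcal F$ **Brier convex** if for all $f,g\in\mathcal F$ there is an $h\in\mathcal F$ such that, pointwise,

$$h^2\le\frac{f^2+g^2}{2},\qquad (1-h)^2\le\frac{(1-f)^2+(1-g)^2}{2}. \tag{1.2}$$

Let $\mathcal F$ be pointwise closed, with VC-graph dimension $1\le V<\infty$. If (1.2) holds, we show that the expectation of (1.1) is at most $CV\log(2V)/n$ for every design and every $\eta$, with a universal constant $C$. If (1.2) fails, every estimator with values in $\mathcal F$ has worst-case error at least of order $1/\sqrt n$ on suitable designs with repeated points. No intermediate rate occurs, not even $(\log n)/n$. To our knowledge, neither the characterization nor this gap was known.

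Condition (1.2) is convexity of the losses in the sense of Fan (1953). In prediction with expert advice, this kind of convexity guarantees only the slow rate (Kalnishkan and Vyugin 2008), and the fast rate requires curvature (Vovk 1998). Here (1.2) supplies curvature proportional to $\eta(1-\eta)$, which is the variance of the noise.

Section 2 gives an oracle inequality with explicit constants for an arbitrary closed class. Section 3 proves the dichotomy, and Section 4 examines what remains of it for random designs. Section 5 contains the maximal inequality that removes the factor $\log n$.

## 2. An oracle inequality

Throughout, $\mathcal F$ is a nonempty class of functions from $\mathcal X\subset\mathbb R^d$ to $[0,1]$. We assume it is closed, hence compact, in the topology of pointwise convergence.

Its dimension $V$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and levels $t_1,\dots,t_m$ such that every subset of $\{1,\dots,m\}$ equals $\{j:f(x_j)>t_j\}$ for some $f\in\mathcal F$. Such points are said to be shattered. The letters $c,C$ denote positive universal constants that may change from line to line.

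A distribution $P$ of $(X,Y)$ is described by the law $\mu$ of $X$ and by $\eta:\mathcal X\to[0,1]$. Put $\ell_f(x,y)=(y-f(x))^2$ and

$$\mathcal E(g)=\|g-\eta\|_\mu^2-\inf_{f\in\mathcal F}\|f-\eta\|_\mu^2=P\ell_g-\inf_{f\in\mathcal F}P\ell_f,\qquad \|u\|_*^2=\int\eta(1-\eta)\,u^2\,d\mu .$$

A *best approximation* is an $f\in\mathcal F$ with $\mathcal E(f)=0$. Define

$$D=D(\mathcal F)=\sup\|f-g\|_*,$$

where the supremum is over all finitely supported $\mu$, all $\eta$, and all pairs $f,g$ of best approximations for $(\mu,\eta)$.

In the *fixed design* model, $x_1,\dots,x_n$ are given points, not necessarily distinct, and the $Y_i$ are independent Bernoulli variables with means $\eta(x_i)$. We take for $\mu$ the empirical measure $\mu_n$ of the design, so that $\mathcal E(\hat\eta)$ is (1.1). Any minimizer of $S_n$ may serve as $\hat\eta$.

**Theorem 2.1.** *Consider a fixed design, and let $N$ be the size of a smallest $\delta$-net of $\mathcal F$ in $L_1(\mu_n)$ with centers in $\mathcal F$. Let $t>0$ and $L=\log N+t$. With probability at least $1-e^{-t}$,*

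$$\mathcal E(\hat\eta)\le 12D\sqrt{\frac Ln}+\frac{18L}{n}+6\delta .$$

*The same bound with $L=1+\log N$ holds for $\mathbb E\,\mathcal E(\hat\eta)$.*

The definition of $D$ involves only exact ties. The main step is to show that it also controls near ties.

**Lemma 2.2.** *Let $\mu$ have finite support and let $\bar\eta$ be a best approximation. For every $g\in\mathcal F$,*

$$\|g-\bar\eta\|_*\le\sqrt{2\mathcal E(g)}+2D .$$

*If $D=0$, then $\|g-\bar\eta\|_*^2\le\mathcal E(g)$.*

The proof uses a weighted population version of the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012). The idea of moving the target away from the class appears in Mendelson (2008a). Here the design moves as well, and the new target stays in $[0,1]$.

*Proof.* Restrict all functions to the support of $\mu$, so that $\mathcal F$ is a compact subset of a Euclidean space. Fix $0<\alpha<1$. For a probability measure $\Pi$ on $\mathcal F$ with mean $m_\Pi$, set

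$$J(\Pi)=\int\bigl(\|h-\eta\|_\mu^2-\alpha\|h-m_\Pi\|_*^2\bigr)\,d\Pi(h).$$

By weak compactness, $J$ has a minimizer $\Pi$. Write $m=m_\Pi$ and $G(h)=\|h-\eta\|_\mu^2-\alpha\|h-m\|_*^2$. For $g\in\mathcal F$ and $0<s<1$,

$$J\bigl((1-s)\Pi+s\delta_g\bigr)=(1-s)\int G\,d\Pi+sG(g)+\alpha s^2\|g-m\|_*^2 .$$

Comparing with $J(\Pi)=\int G\,d\Pi$ and letting $s\downarrow0$ gives

$$G(g)\ge\int G\,d\Pi\qquad\text{for all }g\in\mathcal F. \tag{2.1}$$

In particular, $\Pi$ is carried by the minimizers of $G$.

These minimizers are best approximations in another problem. Put

$$a=\alpha\eta(1-\eta),\qquad \eta'=\frac{\eta-am}{1-a},\qquad d\mu'=\frac{(1-a)\,d\mu}{\int(1-a)\,d\mu}.$$

Completing the square shows that $G(h)-\int(1-a)(h-\eta')^2d\mu$ does not depend on $h$. Moreover,

$$(1-a)\eta'=\eta\,[1-\alpha(1-\eta)m],\qquad (1-a)(1-\eta')=(1-\eta)\,[1-\alpha\eta(1-m)].$$

Hence $0\le\eta'\le1$. Since $(1-\eta)m+\eta(1-m)\le1$, the product of the two square brackets is at least $1-\alpha$. Therefore

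$$\eta'(1-\eta')\,d\mu'\ge(1-\alpha)\,\eta(1-\eta)\,d\mu .$$

The definition of $D$, applied to $(\mu',\eta')$, now gives $(1-\alpha)\|h-h'\|_*^2\le D^2$ for any two minimizers of $G$. Consequently

$$\rho^2:=\int\|h-m\|_*^2\,d\Pi=\frac12\iint\|h-h'\|_*^2\,d\Pi\,d\Pi\le\frac{D^2}{2(1-\alpha)} .$$

By (2.1), $G(g)\ge\|\bar\eta-\eta\|_\mu^2-\alpha\rho^2$, that is, $\|g-m\|_*^2\le\mathcal E(g)/\alpha+\rho^2$. Applying this to both $g$ and $\bar\eta$ yields

$$\|g-\bar\eta\|_*\le\sqrt{\mathcal E(g)/\alpha}+D\sqrt{2/(1-\alpha)} .$$

Take $\alpha=1/2$ for the first claim, and let $\alpha\uparrow1$ for the second. ∎

*Proof of Theorem 2.1.* Let $\bar\eta$ be a best approximation and put $\nu(g)=n^{-1}\sum_i(Y_i-\eta(x_i))(g-\bar\eta)(x_i)$. Then

$$S_n(g)-S_n(\bar\eta)=\mathcal E(g)-2\nu(g). \tag{2.2}$$

The summands are centered and bounded by one, and their variances add up to $n\|g-\bar\eta\|_*^2$. By Bernstein's inequality and the union bound, with probability at least $1-e^{-t}$ every $g$ in the net satisfies

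$$\nu(g)\le\|g-\bar\eta\|_*\sqrt{2L/n}+L/(3n).$$

Choose $g$ in the net within distance $\delta$ of $\hat\eta$. Passing from $\hat\eta$ to $g$ changes each of $S_n$ and $\mathcal E$ by at most $2\delta$. Thus (2.2) and Lemma 2.2 give

$$\mathcal E(g)\le2\delta+4\sqrt{\frac{L\,\mathcal E(g)}n}+4\sqrt2\,D\sqrt{\frac Ln}+\frac{2L}{3n}.$$

The second term is at most $\mathcal E(g)/2+8L/n$. Rearranging and returning to $\hat\eta$ proves the tail bound. The bound is increasing and concave in $t$, so comparison with a standard exponential variable and Jensen's inequality give the last claim. ∎

**Example (networks).** Let $\mathcal F_k$ consist of the convex combinations of $k$ members of a closed class of $[0,1]$-valued units of dimension $V_0\ge1$. We use Maurey's sampling argument.

Suppose $f,g$ are best approximations, with squared error $A$. Let $h\in\mathcal F_k$ be the average of $k$ independent draws from the mixture of units that represents $(f+g)/2$. Then

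$$A\le\mathbb E\|h-\eta\|_\mu^2\le A-\tfrac14\|f-g\|_\mu^2+\tfrac1{4k},$$

so $D(\mathcal F_k)^2\le1/(4k)$. For $\delta=1/n$ we have $\log N\le CkV_0\log(2n)$, and Theorem 2.1 gives

$$\mathbb E\,\mathcal E(\hat\eta)\le C\sqrt{\frac{V_0\log(2n)}n}+C\,\frac{kV_0\log(2n)}n .$$

The slow term does not grow with the width of the network.

## 3. The dichotomy

We first identify the classes with $D=0$. The result is an analogue of the Bunt–Motzkin theorem, by which a closed Euclidean set with unique nearest points is convex.

**Theorem 3.1.** *The following are equivalent.*

*(a) $\mathcal F$ is Brier convex.*

*(b) $D(\mathcal F)=0$.*

*(c) Whenever $\mu$ has finite support and $0<\eta<1$, all best approximations agree on the support of $\mu$.*

*(d) For all $f_1,\dots,f_k\in\mathcal F$ and probability weights $p_1,\dots,p_k$, there is an $h\in\mathcal F$ with*

$$(h(x)-y)^2\le\sum_jp_j\,(f_j(x)-y)^2\qquad\text{for all }x\in\mathcal X,\ y\in[0,1].$$

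*Proof.* Assume (a), and take $f,g,h$ as in (1.2). At each $x$, the function

$$\psi(y)=\tfrac12(f-y)^2+\tfrac12(g-y)^2-(h-y)^2$$

is affine in $y$ and nonnegative at $0$ and $1$. Also $\max\{\psi(0),\psi(1)\}\ge\psi(h)\ge(f-g)^2/4$. Hence $\psi(\eta)\ge\min(\eta,1-\eta)(f-g)^2/4$. Integrating and using $\mathcal E(h)\ge0$, we obtain

$$\int\min(\eta,1-\eta)\,(f-g)^2\,d\mu\le2\,\mathcal E(f)+2\,\mathcal E(g). \tag{3.1}$$

This proves (b). The implications (b)⇒(c) and (d)⇒(a) are immediate.

Assume (c), and put $w=\sum_jp_j\ell_{f_j}$. Fix a finite set $S\subset\mathcal X$ and $M>0$. Let $K$ be the convex hull of the restrictions of the losses $\ell_f$ to $S\times\{0,1\}$. It is compact. Choose $u\in K$ minimizing

$$\Phi(u)=\sum_{z\in S\times\{0,1\}}e^{M(u(z)-w(z))}.$$

Then $u$ also minimizes the linear form $\langle\nabla\Phi(u),\cdot\rangle$ over $K$. After normalization, $\nabla\Phi(u)$ is a distribution giving positive mass to every point of $S\times\{0,1\}$. So $u$ is a mixture of losses of best approximations in a problem covered by (c). It follows that $u=\ell_h$ for a single $h\in\mathcal F$.

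Since $\Phi(u)\le\Phi(w)=2|S|$, we get $\ell_h\le w+M^{-1}\log(2|S|)$ on $S\times\{0,1\}$. As $S$ and $M$ are arbitrary, compactness of $\mathcal F$ provides an $h$ with $\ell_h\le w$ everywhere. This is (d) for $y\in\{0,1\}$. The difference of the two sides is affine in $y$, so (d) holds on $[0,1]$. ∎

For fixed designs, define

$$r_n=\sup_{x_1,\dots,x_n}\ \inf_{\tilde\eta}\ \sup_\eta\ \mathbb E\,\mathcal E(\tilde\eta),\qquad \hat r_n=\sup_{x_1,\dots,x_n}\ \sup_\eta\ \mathbb E\,\mathcal E(\hat\eta),$$

where $\tilde\eta$ ranges over estimators with values in $\mathcal F$. Clearly $r_n\le\hat r_n$. The following is our main result.

**Theorem 3.2.** *Let $\mathcal F$ be pointwise closed, with $1\le V<\infty$.*

*(i) If $\mathcal F$ is Brier convex, there is a $c_{\mathcal F}>0$ such that, for all $n$,*

$$\frac{c_{\mathcal F}}n\le r_n\le\hat r_n\le\frac{CV\log(2V)}n .$$

*(ii) Otherwise $D>0$, and*

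$$\frac D8\le\liminf_{n\to\infty}\sqrt n\,r_n,\qquad \hat r_n\le C\sqrt{\frac Vn}.$$

The lower bound in (ii) uses Le Cam's two-point method, in a form that will also serve in Section 4.

**Lemma 3.3.** *Let the observations $Z_i=(X_i,Y_i)$ have laws $Q_i$, in either the fixed design model or the i.i.d. model. For $f,g\in\mathcal F$, put $s^2=n^{-1}\sum_i\operatorname{Var}(\ell_g-\ell_f)(Z_i)$, and suppose $ns^2\ge1$. Define*

$$dQ_i^\pm=(1\pm\tau u_i)\,dQ_i,\qquad u_i=\ell_g-\ell_f-Q_i(\ell_g-\ell_f),\qquad \tau=\frac1{2s\sqrt n}.$$

*These laws belong to the same model, and every estimator $\tilde\eta$ with values in $\mathcal F$ satisfies*

$$\max_\pm\ \mathbb E_\pm\,\mathcal E_\pm(\tilde\eta)\ge\frac18\Bigl(\frac s{2\sqrt n}-\mathcal E(f)-\mathcal E(g)\Bigr).$$

*Proof.* The $Q_i^\pm$ are probability measures because $|\tau u_i|\le1$ and $Q_iu_i=0$. Equal laws receive equal perturbations, and fixed covariates stay fixed, so the model is preserved.

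Let $P$ and $P^\pm$ be the averages of the $Q_i$ and of the $Q_i^\pm$. For every $h\in\mathcal F$,

$$\begin{aligned}\mathcal E_+(h)+\mathcal E_-(h)&\ge P^+(\ell_h-\ell_f)+P^-(\ell_h-\ell_g)\\&=P(2\ell_h-\ell_f-\ell_g)+\tau s^2\ \ge\ \tau s^2-\mathcal E(f)-\mathcal E(g).\end{aligned}$$

The Hellinger affinity of the two product laws is

$$\prod_iQ_i\sqrt{1-\tau^2u_i^2}\ge1-n\tau^2s^2=\tfrac34 .$$

By Cauchy–Schwarz, the minimum of these two laws has mass at least $\frac12(\frac34)^2>\frac14$. Integrate the first display, with $h=\tilde\eta$, against that minimum. ∎

*Proof of Theorem 3.2.* (i) By (2.2), $\mathcal E(\hat\eta)\le2\nu(\hat\eta)$. Since $D=0$, Lemma 2.2 gives

$$\mathcal E(\hat\eta)\le4\nu(\hat\eta)-\mathcal E(\hat\eta)\le4\sup_{g\in\mathcal F}\bigl\{\nu(g)-\tfrac14\|g-\bar\eta\|_*^2\bigr\}.$$

Theorem 5.2 below, with $f=\bar\eta$ and $\lambda=1/4$, bounds the expectation of the right side by $CV\log(2V)/n$.

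For the lower bound, choose $x$ such that the compact set $I=\{f(x):f\in\mathcal F\}$ has more than one point. By (1.2), strictly between any two points of $I$ there is a third, so $I$ is an interval. Put all design points at $x$ and take $\eta(x)\in I$. The problem is then to estimate a Bernoulli mean in a nondegenerate interval under squared error, and its minimax risk has order $1/n$.

(ii) Theorem 3.1 gives $D>0$. Take $\mu$ supported on $k$ points, a function $\eta$, and best approximations $f,g$ with $\Delta=\|f-g\|_*>0$. Choose designs on those points with $|\mu_n\{x\}-\mu\{x\}|\le1/n$.

For $(\mu_n,\eta)$ we then have $\mathcal E(f),\mathcal E(g)\le2k/n$, and

$$s^2=4\int\eta(1-\eta)(f-g)^2\,d\mu_n\longrightarrow4\Delta^2 .$$

Lemma 3.3 yields $\liminf\sqrt n\,r_n\ge\Delta/8$. Now take the supremum over $\Delta$.

The upper bound is classical. It follows from $\mathcal E(\hat\eta)\le2\sup_g|\nu(g)|$, symmetrization, and Dudley's entropy integral with the covering bound (5.1) for the envelope $1$. ∎

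**Example (square roots).** If $\mathcal U$ is a closed convex class of $[0,1]$-valued functions, then $\{\sqrt u:u\in\mathcal U\}$ is Brier convex. Indeed, $h=\sqrt{(f^2+g^2)/2}$ gives equality in the first part of (1.2). The second part follows from $(f+g)/2\le h\le1$.

**Example (one sigmoid unit).** Let $\sigma(w)=1/(1+e^{-w})$ and let $\mathcal X$ be the Euclidean unit ball. For $B>0$, consider

$$\mathcal S_B=\{x\mapsto\sigma(\langle\theta,x\rangle):|\theta|\le B\}.$$

This class is closed and nonconvex, and has $V\le d$. *It is Brier convex if and only if $B\le\log2$.*

To see this, write the loss as $\varphi(\langle\theta,z\rangle)$, where $z=(1-2y)x$ and $\varphi=\sigma^2$. We have

$$\varphi'=2\sigma^2(1-\sigma),\qquad \varphi''=2\sigma^2(1-\sigma)(2-3\sigma). \tag{3.2}$$

Thus $\varphi$ is convex below $\log2$ and strictly concave above it. If $B\le\log2$, the midpoint of the parameters satisfies (1.2).

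If $B>\log2$, take a unit vector $e$ and the parameters $e\log2$ and $eB$. Both sides of (1.2) agree at $x=0$, so the inequality forces their gradients to agree there. The parameter of $h$ must therefore be the midpoint, and strict concavity contradicts (1.2) at $x=e$.

The fixed design rate thus jumps from $1/n$ to $1/\sqrt n$ as soon as the fitted probabilities may leave $[1/3,2/3]$.

## 4. Random design

Now let the observations be i.i.d. with law $P$, and measure $\mathcal E$ in $L_2(\mu)$. We assume that $\hat\eta$ is measurable, and that $\mathcal F$ has a countable subclass of Borel functions from which each member is obtained as the pointwise limit of a sequence.

For $0\le\gamma<1/2$, let $R_n(\gamma)$ be the minimax value of $\mathbb E\,\mathcal E(\tilde\eta)$, over estimators with values in $\mathcal F$ and distributions with $\gamma\le\eta\le1-\gamma$. Let $\hat R_n(\gamma)$ be the corresponding worst-case value for least squares.

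**Theorem 4.1.** *Let $1\le V<\infty$. If $\mathcal F$ is Brier convex, then for every $\gamma>0$,*

$$\hat R_n(\gamma)\le\frac{CV\log(2V)}{\gamma n}.$$

*Otherwise there is a $\gamma>0$ with $\liminf\sqrt n\,R_n(\gamma)>0$.*

*Proof.* Let $\mathcal F$ be Brier convex. Suppose that $f\in\mathcal F$, $\Lambda\ge1$ and $\delta\ge0$ satisfy

$$P(\ell_g-\ell_f)^2\le\Lambda\,(\mathcal E(g)+\delta)\qquad\text{for all }g\in\mathcal F. \tag{4.1}$$

With $P_n$ the empirical measure, $\mathcal E(\hat\eta)\le\mathcal E(f)+(P-P_n)(\ell_{\hat\eta}-\ell_f)$. Theorem 5.2 with $\lambda=1/(2\Lambda)$ gives, after rearranging,

$$\mathbb E\,\mathcal E(\hat\eta)\le2\,\mathcal E(f)+\delta+C\Lambda V\log(2V)/n. \tag{4.2}$$

Since $|\ell_g-\ell_f|\le2|g-f|$, inequality (3.1) shows that (4.1) holds with $\Lambda=8/\gamma$ and $\delta=\mathcal E(f)$. Let $\mathcal E(f)\downarrow0$.

If $\mathcal F$ is not Brier convex, then (c) of Theorem 3.1 fails. We obtain a finitely supported $P$ with $0<\eta<1$, and two best approximations for which $s>0$. Apply Lemma 3.3. Since $\tau\to0$, the perturbed regression functions eventually lie in a fixed interval $[\gamma,1-\gamma]$ with $\gamma>0$. ∎

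When $\gamma=0$, the covariates can be noisy even where the responses are not. Intermediate rates then appear.

**Theorem 4.2.** *Let $d=1$ and $\mathcal F=\mathcal S_B$ with $B=\log2$. Then $r_n$ and $\hat r_n$ have exact order $1/n$, whereas $R_n(0)$ and $\hat R_n(0)$ have exact order $n^{-4/5}$.*

*Proof.* The first claim follows from Theorem 3.2. For the second, put $Z=(1-2Y)X\in[-1,1]$, so that the risk of the parameter $\theta$ is $\rho(\theta)=\mathbb E\,\varphi(\theta Z)$. By (3.2), on $[-B,B]$ we have

$$\tfrac4{27}\le\varphi'(w)\le\tfrac8{27},\qquad c\,(B-w)\le\varphi''(w)\le C\,(B-w).$$

*Upper bound.* Let $\theta^*$ minimize $\rho$. By symmetry we may assume $\theta^*\ge0$. Then $\rho'(\theta^*)\le0$, which implies $\mathbb EZ_+\le2\,\mathbb EZ_-$ for the positive and negative parts of $Z$. Hence

$$v:=\mathbb EZ^2\le\mathbb E|Z|\le3\,(\mathbb EZ_-^2)^{1/2}.$$

For $|\theta|\le B$, put $b=|\theta-\theta^*|$ and $\bar\theta=(2\theta^*+\theta)/3$. Since $\rho'(\theta^*)(\theta-\theta^*)\ge0$, Taylor's formula with integral remainder gives

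$$\mathcal E(\theta)\ge c\,b^2\,\mathbb E\bigl[Z^2(B-\bar\theta Z)\bigr].$$

We have $|\bar\theta|\le B-b/3$, so $B-\bar\theta Z\ge b/3$ always. We also have $\bar\theta\ge-B/3$, so $B-\bar\theta Z\ge2B/3$ when $Z<0$. Therefore

$$\mathcal E(\theta)\ge c\max(b^3v,\ b^2v^2)\ge c\,(b^3v)^{2/3}(b^2v^2)^{1/3}=c\,(b^2v)^{4/3}.$$

It follows that, for $0<\delta\le1$,

$$P(\ell_\theta-\ell_{\theta^*})^2\le b^2v\le C\,\mathcal E(\theta)^{3/4}\le C\delta^{-1/4}(\mathcal E(\theta)+\delta).$$

Now (4.2) with $\delta=n^{-4/5}$ gives $\hat R_n(0)\le Cn^{-4/5}$.

*Lower bound.* For small $b>0$, let $Y=0$, and let $X$ equal $1$ with probability $p$ and $-b$ otherwise. Choose $p$ so that $\rho'(B)=0$. Then $b/2\le p/(1-p)\le b$, and $B$ minimizes the convex function $\rho$.

Let $f$ and $g$ have parameters $B$ and $B-b$. On $[B-b,B]$ we have $\rho''\le C(pb+b^2)\le Cb^2$, so $\mathcal E(g)\le Cb^4$. The difference $\ell_g-\ell_f$ is at most $-4b/27$ at $X=1$ and is positive at $X=-b$. Its variance is thus at least $cb^3$.

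Take $b=\kappa n^{-1/5}$. For large $n$, Lemma 3.3 gives

$$R_n(0)\ge(c\kappa^{3/2}-C\kappa^4)\,n^{-4/5},$$

and the constant is positive when $\kappa$ is small. ∎

## 5. Technical results

Small envelopes of localized classes are known to remove logarithmic factors (Giné and Koltchinskii 2006). For classes of sets, Hanneke and Yang (2015) relate the size of these envelopes to configurations in which each function deviates from a center at its own point. We show that in a Brier convex class even an approximate configuration of this kind is shattered.

**Lemma 5.1.** *Let $\mathcal F$ be Brier convex with $V<\infty$. Let $f\in\mathcal F$, let $\mathcal G\subset\mathcal F$ be nonempty, and let $q\ge1$. For every finite measure $\pi$ with finite support,*

$$\int\sup_{g\in\mathcal G}|g-f|^q\,d\pi\le(V+1)^2(4V+4)^q\,\sup_{g\in\mathcal G}\int|g-f|^q\,d\pi .$$

*Proof.* We may replace $\mathcal G$ by its closure. Put $m=V+1$, $\varepsilon=1/(4m)$ and $H=\sup_{\mathcal G}|g-f|$. For each $x$, choose $g_x\in\mathcal G$ attaining $H(x)$.

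Suppose the inequality fails. Draw $x_1,\dots,x_m$ independently from the probability measure proportional to $H^q\,d\pi$, and write $g_i=g_{x_i}$. For $i\ne j$, conditioning on $x_i$ gives

$$\mathbb P\{|g_i-f|(x_j)>\varepsilon H(x_j)\}\le\frac{\sup_{\mathcal G}\int|g-f|^q\,d\pi}{\varepsilon^q\int H^q\,d\pi}<\frac1{m^2}.$$

By the union bound, the points can be chosen so that

$$e_j:=|g_j-f|(x_j)>0,\qquad |g_i-f|(x_j)\le\varepsilon e_j\quad(i\ne j).$$

For $A\subset\{1,\dots,m\}$, form a list whose $i$th entry is $g_i$ if $i\in A$ and $f$ otherwise. Apply Theorem 3.1(d) to this list with equal weights, and call the result $h_A$.

If $j\notin A$, the choice $y=f(x_j)$ gives

$$|h_A-f|(x_j)\le\varepsilon e_j .$$

If $j\in A$, the choice $y=g_j(x_j)$ gives

$$|h_A-g_j|(x_j)\le\sqrt{1-1/m}\,(1+\varepsilon)e_j\le(1-2\varepsilon)(1+\varepsilon)e_j<(1-\varepsilon)e_j .$$

So $h_A(x_j)$ lies in one of two disjoint intervals, according to whether $j\in A$. A level $t_j$ separates the two cases. The $V+1$ points are therefore shattered, which is a contradiction. ∎

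**Theorem 5.2.** *Let $\mathcal F$ be Brier convex with $1\le V<\infty$, and let $f\in\mathcal F$. In either design model, let $P$ be the average law of the observations $Z_i=(X_i,Y_i)$, and let $P_n$ be their empirical measure. Consider either of the families*

$$u_g(x,y)=(y-\eta(x))(g-f)(x)\qquad\text{or}\qquad u_g=\ell_g-\ell_f .$$

*For $0<\lambda\le1$,*

$$\mathbb E\sup_{g\in\mathcal F}\bigl\{|(P_n-P)u_g|-\lambda Pu_g^2\bigr\}\le\frac{CV\log(2V)}{\lambda n}.$$

*Proof.* Write $W=V\log(2V)$. For $s>0$, put

$$\mathcal G=\{g\in\mathcal F:Pu_g^2<s\},\qquad T(s)=\sup_{\mathcal G}|(P_n-P)u_g|,\qquad \hat s=\sup_{\mathcal G}P_nu_g^2,\qquad U=\sup_{\mathcal G}|u_g| .$$

*Step 1: the envelope.* We claim that $P_nU^2\le CV^6\hat s$. For the first family, apply Lemma 5.1 with $q=2$ and weights $(Y_i-\eta(X_i))^2/n$.

For the second family, put $a=|y-f(x)|$ and $b=|g-f|(x)$. Then $|u_g|=b\,(a+|y-g(x)|)$, so

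$$\max(a^2b^2,\ b^4)\le u_g^2\le5\,(a^2b^2+b^4).$$

Apply the lemma once with $q=2$ and weights $a(Z_i)^2/n$, and once with $q=4$ and weights $1/n$.

*Step 2: the expectation of $T(s)$.* For each $(x,y)$, the value $u_g(x,y)$ is a monotone function of $g(x)$. Hence $\{u_g\}$ has dimension at most $V$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), a class of dimension at most $V$ with envelope $U$ has $L_2(P_n)$ covering numbers

$$N\bigl(\varepsilon\,(P_nU^2)^{1/2}\bigr)\le(C/\varepsilon)^{2V},\qquad0<\varepsilon<1. \tag{5.1}$$

By Step 1, $N(\varepsilon\sqrt{\hat s})\le(CV^3/\varepsilon)^{2V}$. Let $\xi_i$ be independent random signs, and put $M=\mathbb E\sup_{\mathcal G}|n^{-1}\sum_i\xi_iu_g(Z_i)|$. Dudley's entropy integral, applied conditionally on the sample, gives

$$M\le C\sqrt{W\,\mathbb E\hat s/n}.$$

Since $|u_g|\le1$, the symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give $\mathbb ET(s)\le2M$ and $\mathbb E\hat s\le s+8M$. Solving for $M$ yields

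$$\mathbb ET(s)\le C\bigl(\sqrt{sW/n}+W/n\bigr). \tag{5.2}$$

*Step 3: peeling.* The summands are independent and bounded, and their variances add up to at most $ns$. Talagrand's inequality, in the form given by Massart (2000), states that for $t>0$,

$$\mathbb P\bigl\{T(s)>2\,\mathbb ET(s)+C(\sqrt{st/n}+t/n)\bigr\}\le e^{-t}.$$

Let $s_0=C_0W/(\lambda^2n)$, with $C_0$ a large universal constant. For $s\ge s_0$, (5.2) gives $2\,\mathbb ET(s)\le\lambda s/8$. Bounding the square root by the arithmetic-geometric mean inequality, we get

$$\mathbb P\Bigl\{T(s)>\frac{\lambda s}4+\frac{Ct}{\lambda n}\Bigr\}\le e^{-t},\qquad\text{and hence}\qquad \mathbb E\Bigl(T(s)-\frac{\lambda s}2\Bigr)_+\le\frac C{\lambda n}\,e^{-c\lambda^2ns}.$$

With $s_j=2^js_0$, the supremum in the theorem is at most

$$T(s_0)+\sum_{j\ge1}\bigl(T(s_j)-\lambda s_j/2\bigr)_+ .$$

Its expectation is at most $\lambda s_0+C/(\lambda n)\le CW/(\lambda n)$. ∎

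**Remark.** The order in $n$ in Theorem 3.2(i) is exact. We do not know whether the factor $\log(2V)$ can be removed.

## References

[S] The source note, on least squares estimation of conditional probabilities and model selection over VC-graph classes, Section 2.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS 20*.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.* 16.

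Kalnishkan, Y. and Vyugin, M. (2008). The weak aggregating algorithm and weak mixability. *J. Comput. System Sci.* 74.

Lecué, G. and Mendelson, S. (2010). Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli* 16.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, W. S., Bartlett, P. and Williamson, R. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory* 42.

Lee, W. S., Bartlett, P. and Williamson, R. (1998). The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* 44.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28.

Mehta, N. and Williamson, R. (2014). From stochastic mixability to fast rates. *NIPS 27*.

Mendelson, S. (2008a). Obtaining fast error rates in nonconvex situations. *J. Complexity* 24.

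Mendelson, S. (2008b). Lower bounds for the empirical minimization algorithm. *IEEE Trans. Inform. Theory* 54.

Mendelson, S. and Williamson, R. (2002). Agnostic learning nonconvex function classes. *COLT 2002*.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vovk, V. (1998). A game of prediction with expert advice. *J. Comput. System Sci.* 56.
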